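# Exact complementary priors from finitely many layers of logistic and small softmax units

Claude

*Autonomous unpublished manuscript*

## Abstract

Hinton, Osindero and Teh removed explaining away from a layer of a logistic belief net by placing infinitely many tied layers above it. We show that finitely many untied layers are enough, provided every second layer may contain one softmax unit with at most 16 states. For every binary restricted Boltzmann machine we construct a finite directed net, with finite weights and independent top-level units, whose bottom two layers have exactly the joint distribution of the machine. Its prior is exactly complementary at every hidden layer, and the size of each layer is linear in the number of units and connections of the machine. Our bound on the depth is exponential, so this is an existence result. We also show that for almost every machine with $n\ge6$ units on each side, no finite net with at most $n$ logistic units per layer can do the same.

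## 1 Introduction

A finite directed belief net generates data in one top-down pass, but its posterior is usually not factorial. A restricted Boltzmann machine (RBM) has a factorial posterior, but it generates data by running a Markov chain to equilibrium. Hinton, Osindero and Teh (2006) connected the two by proving that every RBM is a directed net whose prior is *complementary* at every hidden layer: the posterior over each layer, given the layer below, is exactly factorial. Their guarantee for greedy learning rests on this theorem. The directed net that it provides is infinitely deep.

Cutting the net off at a finite depth gives an approximation whose quality depends on the mixing of the Gibbs sampler. Mixing is fast under conditions on the parameters (Tosh, 2016; Feng et al., 2026), but it can be exponentially slow (Kwon et al., 2024). Finite untied nets can approximate any distribution (Sutskever and Hinton, 2008; Le Roux and Bengio, 2010; Montúfar and Ay, 2011), and Smirnov (2026) made the representation exact for strictly positive distributions. Those theorems concern the visible marginal rather than the posterior. Diffusion models have factorial conditionals in both directions in a limit of small steps (Sohl-Dickstein et al., 2015). We know of no earlier construction that retains exact complementarity with finite depth, finite weights and a bounded number of states per unit.

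We give such a construction. It has the following properties:

1. It applies to every binary RBM, with no condition on the weights or the mixing time.
2. One top-down pass, starting from independent fair coins, gives an exact sample from the RBM.
3. One bottom-up pass through factorial distributions gives an exact sample from the posterior over all hidden layers.
4. The size of each layer is at most a constant times the size of the RBM.
5. All units are logistic, except for at most one softmax unit, with at most 16 states, in every second layer.

Section 2 states the theorem. Section 3 shows how a few layers can add or remove one variable of a factor graph without creating explaining away.

Section 4 uses these moves to turn an RBM into a sparse model. Section 5 uses them to weaken the interactions of the sparse model until none are left.

Finally, section 6 shows that logistic layers of the original width generally cannot suffice. The appendix proves the lemma that keeps the softmax units small.

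## 2 Complementary stacks

A layer is a finite list of units, each with finitely many states. A *bipartite model* on two layers is a distribution

$$P(\mathbf x,\mathbf y)\propto\exp\Big(\sum_{i,j}\Psi_{ij}(x_i,y_j)+\sum_i\gamma_i(x_i)+\sum_j\alpha_j(y_j)\Big)\tag{1}$$

in which all terms are finite. A *connection* is a pair $(i,j)$ for which $\Psi_{ij}$ is present. Both conditionals of Eq. 1 are factorial. A unit with two states is logistic, and a unit with more states is a softmax. If all units are binary, Eq. 1 is an RBM. Conversely, every strictly positive distribution whose two conditionals are factorial has this form (Hinton et al., 2006, Appendix A).

Suppose that we have bipartite models on $(\mathbf z^0,\mathbf z^1),\dots,(\mathbf z^{L-1},\mathbf z^L)$, and that consecutive models give the same marginal to the layer they share. Bayes' rule then gives two expressions for one joint distribution:

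$$P(\mathbf z^L)\prod_{l=0}^{L-1}P(\mathbf z^l\mid\mathbf z^{l+1})=P(\mathbf z^0)\prod_{l=0}^{L-1}P(\mathbf z^{l+1}\mid\mathbf z^l).\tag{2}$$

The left side is a generative model, and the right side shows that its prior is complementary at every hidden layer. We call it a *complementary stack* of depth $L$. The stack is *closed* if $P(\mathbf z^L)$ is also factorial, so that it is an ordinary finite belief net.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $P(\mathbf v,\mathbf h)$ be a binary RBM whose weights and biases have absolute value at most $\omega$. Let $S$ be its number of units plus its number of connections. Then there is a closed complementary stack in which:*

1. *$(\mathbf z^0,\mathbf z^1)$ has exactly the distribution $P(\mathbf v,\mathbf h)$, and the top layer consists of independent fair bits;*
2. *all units are binary, except that each of $\mathbf z^2,\mathbf z^4,\dots$ may contain one unit with at most 16 states;*
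3. *each layer has at most $CS$ units and at most $CS$ connections to the next layer;*
4. *the depth is at most $\exp(CS^2(\omega+1))$.*

The bound on the number of states is what makes the problem difficult. Without it, a single top-level unit could have one state for each configuration of $\mathbf h$.

### 2.1 Consequences for deep belief nets

In a closed stack, Eq. 2 gives

$$\log P(\mathbf z^0)=\log P(\mathbf z^L)+\sum_{l=0}^{L-1}\log\frac{P(\mathbf z^l\mid\mathbf z^{l+1})}{P(\mathbf z^{l+1}\mid\mathbf z^l)}\tag{3}$$

for every choice of hidden states. The variational bound is the average of the right side over a bottom-up pass. So the bound is an equality for every data vector, and its one-sample estimate has zero variance.

Theorem 1 can also be applied to the binary RBM at the top of a deep belief net. This makes the net finite and purely directed without changing the distribution of the existing layers. By Eq. 3, the variational bound is unchanged too.

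Lemma 1 below shows that every strictly positive distribution on $n$ bits is the visible marginal of an RBM with at most $2^n$ hidden units. Every such distribution is therefore generated exactly by a closed stack of the kind in Theorem 1, with layers of size $O(n2^n)$.

## 3 Adding and removing one variable

We will describe the odd-numbered layers by factor graphs on binary variables. A *factor* is a strictly positive function of some of the variables. Its *arity* is the number of those variables, and $\operatorname{osc}f=\log(\max f/\min f)$. A factor has *rank at most $q$* if

$$f(\mathbf x)=\sum_{y=1}^{q}\prod_i g_i(x_i,y),\qquad g_i>0.\tag{4}$$

The rank of a product is at most the product of the ranks.

Strict positivity prevents us from copying a variable exactly, but we can make a noisy copy and compensate for the noise. Let $a(\cdot,y)$ be a factor with $y$ binary and $\operatorname{osc}a\le R$. Let $K$ be the $2\times2$ matrix with $1-\kappa$ on the diagonal and $\kappa=e^{-R}/4$ off it. Then

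$$a(\cdot,y)=\sum_s\tilde a(\cdot,s)K(s,y),\qquad \tilde a(\cdot,s)=a(\cdot,s)+\frac{\kappa}{1-2\kappa}\big(a(\cdot,s)-a(\cdot,1-s)\big).\tag{5}$$

The correction has absolute value at most $\frac12\min a$. So $\tilde a$ is a factor, and both $\tilde a$ and $K$ have oscillation at most $R+2$. Substitutions of this kind are familiar as decorations and holographic transformations (Fisher, 1959; Al-Bashabsheh and Mao, 2011).

**Lemma 1.** *A factor of arity at most three has rank at most four. A factor of arity $k$ is a product of at most $2^k$ factors of rank at most two.*

*Proof.* For the first claim, apply Eq. 5 to two of the variables.

The second claim follows the argument of Younes (1996) and Montúfar and Rauh (2017). Expand $\log f$ as a multilinear polynomial. For a set $A$ of at least two variables, consider the coefficient of $\prod_{i\in A}x_i$ in

$$\log\Big(1+\exp\Big[\lambda\Big(\sum_{i\in A}x_i-|A|+\tfrac12\Big)\Big]\Big).$$

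It is continuous in $\lambda$, vanishes at $\lambda=0$, and tends to infinity with $\lambda$. Replacing one $x_i$ by $1-x_i$ reverses its sign. So one factor of rank two can match any value of this coefficient, while otherwise affecting only proper subsets of $A$. Treat the sets in order of decreasing size. The remainder is a product of factors of arity one. ∎

### 3.1 Elementary moves

Suppose that

$$\pi(\mathbf x,s)\propto f_0(\mathbf x,s)\prod_{e\ge1}f_e(\mathbf x),\tag{6}$$

where $f_0$ has rank at most 16 and the other factors have rank at most two. Introduce a unit $y_e$ for the summation index of each factor in Eq. 4. This gives a bipartite model between $(\mathbf x,s)$ and $\mathbf y$ with marginal $\pi(\mathbf x,s)$.

In this model $s$ is connected only to $y_0$. Summing out $s$ therefore changes only the bias of $y_0$, and leaves a bipartite model between $\mathbf y$ and $\mathbf x$. The two models have the same marginal on $\mathbf y$. So

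$$(\mathbf x,s),\quad\mathbf y,\quad\mathbf x$$

is a complementary stack that joins $\pi(\mathbf x,s)$ to its marginal $\pi(\mathbf x)$. It can be used either way up. We call this removal or addition of $s$ an *elementary move*. Any sequence of elementary moves gives a complementary stack, and we are free to change the factorization of a distribution between moves.

Every distribution that we use will have $O(S)$ variables and a factorization of total arity $O(S)$. Apart from $f_0$, each factor will have either rank at most two or arity bounded by an absolute constant. Lemma 1 converts factors of the second kind into boundedly many of the first. This gives parts 2 and 3 of Theorem 1.

### 3.2 Local moves

A *local move* sums out a variable whose factors together involve at most 17 other variables, or reverses such a step. There is no condition on rank.

**Lemma 2.** *A local move can be carried out by a bounded number of elementary moves, using a bounded number of extra variables and extra factors of bounded arity. All these bounds are absolute constants.*

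The proof is in Appendix A. We will often remove a variable and then add it back with different factors. This is allowed whenever the old and new distributions agree after the variable is summed out.

It remains to find a sequence of moves from $P(\mathbf h)$ to a uniform distribution.

## 4 Turning an RBM into a sparse model

The distribution $P(\mathbf h)$ has one factor of arity one for each hidden bias, and one factor $1+\exp(b_i+\sum_jw_{ij}h_j)$ of rank two for each visible unit. We first reduce the arities of the factors and then the degrees of the variables.

Take a factor $f=\sum_y\prod_{i=1}^d g_i(x_i,y)$ with $y$ binary and $d\ge4$. Applying Eq. 5 to $a=g_1g_2$ gives

$$f=\sum_s\tilde a(x_1,x_2,s)\Big[\sum_yK(s,y)\prod_{i\ge3}g_i(x_i,y)\Big].\tag{7}$$

The summand has rank at most $4\cdot2=8$, so adding $s$ is an elementary move. The bracketed factor has rank at most two and arity $d-1$. Repeat the step on this factor, with $s$ in the role of $x_1$, until its arity is three. Each repetition increases the bound on the oscillation by $O(\omega+1)$. So the factors that replace $f$ have oscillation $O(d(\omega+1))$.

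Now take an original variable $x$ that lies in more than two factors. Use Eq. 5 to write each of them as $\sum_s\tilde f(\cdot,s)K(s,x)$, and add the new variable $s$ by a local move. All the factors containing $x$ now have arity two. While there are more than two of them, multiply two together and apply the same step to their product, which has arity three. This reduces the number of factors containing $x$ by one. Each new variable lies in exactly two factors.

Oscillations at most add under multiplication, and each use of Eq. 5 adds at most 2. Since the original arities sum to at most $S$, every resulting factor has oscillation $O(S(\omega+1))$.

After $O(S)$ moves we have reached a distribution

$$p(\mathbf u)\propto\prod_e f_e(\mathbf u)\tag{8}$$

with $N=O(S)$ variables and $O(S)$ factors. It is *sparse*: every factor has arity at most three and every variable lies in at most two factors. So each variable has at most four neighbours. By adding independent fair bits if necessary, we may assume that $N\ge4$.

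## 5 Weakening the interactions

Summing out the variables of Eq. 8 one after another would generally create factors of unbounded arity. Instead we keep the graph fixed and change one factor very slightly.

**Lemma 3.** *Let $p$ be a sparse distribution on $N\ge4$ variables and let $\eta=1/256$. Suppose that $\varphi$ depends only on the variables of one factor, that $\mathbb E_p\varphi=0$, and that $|\varphi|\le\min p$. Then $p$ can be changed into $p\cdot(1+\eta^N\varphi)$ by $O(N^22^N)$ local moves, using $O(N)$ extra variables and factors of bounded arity at any time.*

The idea is to correct the probabilities of the $2^N$ configurations in lexicographic order, carrying the surplus probability from each configuration to the next. A weakly coupled chain of extra variables stores the partly completed correction. Sections 5.1 to 5.4 prove the lemma.

### 5.1 A positive chain that stores a signed function

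Number the variables so that $\varphi$ depends only on $u_1,u_2,u_3$. Add registers $t_1,\dots,t_{N-1}$, each consisting of four independent fair bits. Let $\chi(t)\in\{\pm1\}^{15}$ be the column vector of the non-constant parity functions of a register. Under the uniform distribution, $\chi$ has mean zero and identity covariance.

Let $F_2,\dots,F_{N-1}$ be real $15\times15$ matrices, let $F_1$ be a row vector, and let $F_N$ be a column vector. Except during the step in section 5.3, $F_k$ depends only on $u_k$. We use distributions proportional to

$$p(\mathbf u)\prod_{k=1}^N W_k,\qquad W_k=1+\eta\,\chi(t_{k-1})^{\mathsf T}F_k\,\chi(t_k),\tag{9}$$

where $\chi(t_0)$ and $\chi(t_N)$ stand for the scalar 1. Initially every $F_k$ is zero.

Each $F_k$ that we use is obtained from an array with entries in $[-1,1]$ by multiplying by orthogonal projections, so its operator norm is at most 15. Hence $W_k\ge1-225\eta>0$. Hiding a signed matrix inside a positive one in this way is a device of Turakainen (1969).

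Averaging over one register gives

$$\frac1{16}\sum_{t_k}W_kW_{k+1}=1+\eta^2\chi(t_{k-1})^{\mathsf T}F_kF_{k+1}\,\chi(t_{k+1}).\tag{10}$$

Averaging over all of them gives $1+\eta^NF_1\cdots F_N$. We say that the chain *stores* the function $F_1\cdots F_N$.

By Eq. 10, we may replace $F_k,F_{k+1}$ by another pair with the same product. To do this, remove the four bits of $t_k$ and add them back with the new factors. We call this an *exchange*. Each bit has as neighbours at most the other three bits, the eight bits of the adjacent registers, $u_k$, $u_{k+1}$, and four further variables that arise in section 5.3. That makes 17, so an exchange consists of eight local moves.

We divide the 15 coordinates into *blocks*, so that the matrices are block diagonal and the end vectors are concatenations. The stored function is then the sum of the functions stored by the blocks. An exchange can be applied to one block while the others stay fixed.

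### 5.2 Changing the representation of the stored function

A block $G_1(u_1),\dots,G_N(u_N)$ that stores the zero function can be erased by $O(N)$ exchanges. The argument is the usual reduction of a weighted automaton to its reachable subspace (Schützenberger, 1961).

Put $G_1'=G_1$. For $k=1,\dots,N-1$, let $V_k$ be the span of the rows of $G'_k(0)$ and $G'_k(1)$, and let $\Pi_k$ be the orthogonal projection onto $V_k$. Replace $G_{k+1}$ by $G'_{k+1}=\Pi_kG_{k+1}$. This is an exchange because $G'_k\Pi_k=G'_k$.

By induction, $V_k$ is the span of all the products $G_1(u_1)\cdots G_k(u_k)$. Since the block stores zero, $G'_N=0$. We can now set $G'_{N-1},\dots,G'_1$ to zero in that order, because each is followed by a zero matrix. Reversing these exchanges creates the block from nothing.

Now suppose that the chain holds only a block $G$, occupying five coordinates, and that another five-coordinate block $\hat G$ stores the same function. Assume that both have entries in $[-1,1]$. Write $-G$ for $G$ with its first vector negated. Create $\hat G\oplus(-G)$ in the ten unused coordinates, and then erase $G\oplus(-G)$. This replaces $G$ by $\hat G$ in $O(N)$ exchanges.

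### 5.3 Moving a point mass

A *point block* occupies one coordinate and stores $c\,\mathbb 1[\mathbf u=\mathbf b]$. Its entries are the scalars $\mathbb 1[u_k=b_k]$, one of which is multiplied by $c$. We show how to replace it by a point block storing $c'\,\mathbb 1[\mathbf u=\mathbf b']$ whenever

$$c\,p(\mathbf b)=c'\,p(\mathbf b'),\qquad |c|\,p(\mathbf b)\le\min p.\tag{11}$$

The inequality keeps all coefficients in $[-1,1]$.

First suppose that $\mathbf b$ and $\mathbf b'$ differ only at position $i$. Let $A$ index the neighbours of $u_i$ in Eq. 8, and let $f(u_i,\mathbf u_A)$ be the product of the factors of Eq. 8 that contain $u_i$.

An exchange can pass a multiplier from one entry of the block to the next. Use exchanges to bring $c$ to position $i$. For each $j\in A$, write $\mathbb 1[u_j=b_j]$ as its own square and bring one copy to position $i$ as well. The entry there is now

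$$c\,\mathbb 1[u_i=b_i]\,\mathbb 1[\mathbf u_A=\mathbf b_A].$$

At this point $u_i$ occurs in Eq. 9 only through $f$ and $W_i$. Replace $c$ and $b_i$ in this entry by $c'$ and $b_i'$. The resulting change in $\sum_{u_i}fW_i$ is a multiple of

$$\mathbb 1[\mathbf u_A=\mathbf b_A]\,\big(c'f(b'_i,\mathbf b_A)-c\,f(b_i,\mathbf b_A)\big),$$

which is zero by Eq. 11. So the replacement can be made by removing $u_i$ and adding it back. These are local moves, since $u_i$ has at most $4+8$ neighbours. Then return the copied indicators to their own positions.

For general $\mathbf b'$, flip one bit at a time, keeping the product of the coefficient and the probability fixed. The whole operation takes $O(N^2)$ local moves and leaves the other blocks unchanged.

### 5.4 Sweeping through the configurations

Order the configurations lexicographically. The function $\varphi(\mathbf u)\mathbb 1[\mathbf u\preceq\mathbf a]$ is stored by a block of four coordinates with entries in $[-1,1]$, padded with zeros where necessary. Its first two arrays record $(u_1,u_2)$. The third multiplies by $\varphi$ and records whether the prefix read so far is equal to, or smaller than, that of $\mathbf a$. A larger prefix is sent to zero. The later arrays update this comparison, and the last one accepts both "equal" and "smaller".

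Together with a point block, this gives a five-coordinate representation of

$$\psi_{\mathbf a}(\mathbf u)=\varphi(\mathbf u)\mathbb 1[\mathbf u\preceq\mathbf a]+c_{\mathbf a}\mathbb 1[\mathbf u=\mathbf a],\qquad c_{\mathbf a}\,p(\mathbf a)=-\sum_{\mathbf u\preceq\mathbf a}p(\mathbf u)\varphi(\mathbf u).\tag{12}$$

Note that $|c_{\mathbf a}|\,p(\mathbf a)\le\max|\varphi|\le\min p$. The sweep proceeds as follows:

1. For the first configuration, $\psi_{\mathbf a}=0$. Create its representation using section 5.2.
2. To pass from $\mathbf a$ to its successor $\mathbf a'$, move the point mass to $\mathbf a'$ using section 5.3. Its coefficient becomes $c_{\mathbf a'}+\varphi(\mathbf a')$, so the chain now stores $\psi_{\mathbf a'}$. Use section 5.2 to change to the representation of $\psi_{\mathbf a'}$ in Eq. 12.
3. For the last configuration, $c_{\mathbf a}=0$ because $\mathbb E_p\varphi=0$, so the chain stores $\varphi$. Change to a representation in which $F_4,\dots,F_N$ are constant.
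4. Sum out $t_{N-1},\dots,t_1$ in that order. By Eq. 10, the accumulated factor involves only one register and $u_1,u_2,u_3$, so these are local moves.

The factor that remains is $1+\eta^N\varphi$. Each of the $2^N$ configurations costs $O(N^2)$ moves, which proves Lemma 3. ∎

### 5.5 Closing the stack

Let $R\ge1$ bound the oscillation of every factor in Eq. 8, and put

$$\rho=2^{-N}\exp\Big(-\sum_e\operatorname{osc}f_e\Big),\qquad J=\big\lceil 2R\,\eta^{-N}/\rho\big\rceil.$$

Take the factors one at a time, and replace $f_e$ by $f_e^{1-j/J}$ for $j=1,\dots,J$. No oscillation increases, so every configuration always has probability at least $\rho$.

Each step multiplies the current distribution by $f_e^{-1/J}/\mathbb E f_e^{-1/J}$. Write this as $1+\eta^N\varphi$. Then $\varphi$ has mean zero, and

$$|\varphi|\le\eta^{-N}(e^{R/J}-1)\le 2R\,\eta^{-N}/J\le\rho.$$

So Lemma 3 carries out every step. At the end all the factors are constant and the distribution is uniform.

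Placing the resulting stack above $P(\mathbf v,\mathbf h)$ gives part 1 of Theorem 1. By section 4, $\sum_e\operatorname{osc}f_e=O(S^2(\omega+1))$. The number of elementary moves is therefore

$$O(SJN^22^N)\le\exp\big(O(S^2(\omega+1))\big),$$

and each uses two layers. This gives part 4 and completes the proof. ∎

## 6 Logistic layers of the original width are not enough

When both sides of the RBM have $n$ units, so does every layer of the infinite tied net. Merely untying the weights of that net almost never allows it to be closed.

**Theorem 2.** *Let $n\ge6$. For Lebesgue-almost every binary RBM with $n$ visible and $n$ hidden units, the following hold for complementary stacks whose bottom two layers have its joint distribution.*

1. *No such stack of finite depth, with at most $n$ binary units per layer and no other units, is closed.*
2. *Every such closed stack whose units have at most 16 states has at least $n^2/30$ connections between $\mathbf z^1$ and $\mathbf z^2$.*

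*Proof.* Montúfar and Morton (2017) proved that the visible marginals of binary RBMs with $n$ visible and $m$ hidden units form a set of dimension $\min(nm+n+m,\,2^n-1)$. For $m=n\ge6$, this is the number of parameters, $d=n^2+2n$.

Call an $n\times n$ RBM *generic* if the exponentials of its parameters are algebraically independent over $\mathbb Q$. Almost every RBM is generic. The marginal probabilities of either layer are rational functions, with rational coefficients, of these exponentials, and their Jacobian has generic rank $d$. So for a generic RBM they generate a field of transcendence degree $d$. A factorial distribution on $n$ bits has transcendence degree at most $n$, so neither marginal is factorial.

Suppose that the next layer has $m\le n$ binary units. The $nm+n+m$ exponentiated parameters of the next RBM generate a field containing the shared marginal. This forces $m=n$, and forces the next RBM to be generic too. By induction, no layer has a factorial marginal, which proves part 1.

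For part 2, the layer $\mathbf z^2$ must exist because $\mathbf z^1$ is not factorial. Suppose that there are $E$ connections between them. Unconnected units of $\mathbf z^2$ do not affect the marginal of $\mathbf z^1$. Each connection and each connected unit of $\mathbf z^2$ contributes at most 15 parameters. So $n+30E\ge d$. ∎

For dense square RBMs, part 2 shows that the bound on the connections per layer in Theorem 1 is optimal up to a constant.

## 7 Conclusion

Exact complementarity does not require infinite depth. If one small softmax unit is allowed in every second layer, then every binary RBM forms the bottom of a finite directed net in which both generation and inference are exact single passes through factorial conditionals.

The result has two main limitations:

1. It is not an efficient algorithm. The construction is exponentially deep, the constant $C$ is very large, and the weights are computed from sums over all configurations.
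2. It does not settle the case of purely logistic nets. Theorem 2 excludes them at the original width, but we do not know whether wider logistic layers can replace the softmax units.

## Appendix

## A Sixteen states are enough

We prove Lemma 2. Let $s$ be the variable to be removed, and let $\mathbf x$ be its $k\le17$ neighbours. If $k=0$ the move is already elementary, so assume that $k\ge1$.

The marginal distribution of the original variables other than $s$ will stay fixed. We therefore specify only unnormalized conditional weights for $s$ and the extra variables, given $\mathbf x$. The normalizer contributes a factor of arity at most $k$.

Let $\xi$ be a factor of rank one in $\mathbf x$, so that all its powers have rank one. Suppose that the factors containing some variable multiply to a polynomial in $\xi$ of degree at most three. Suppose also that each coefficient is a strictly positive function of that variable and at most two other bits. By Lemma 1, the product has rank at most $4\cdot4=16$, so removing or adding the variable is an elementary move. Every move below is of this type.

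### Spreading the variable into a chain

Put $M=2^k-1$, and let $\iota(\mathbf x)\in\{0,\dots,M\}$ be the integer whose binary digits are $\mathbf x$. For $\varepsilon>0$ put $\xi=\varepsilon^{-\iota(\mathbf x)-1/2}$, which has rank one. We seek $b_0,\dots,b_M>0$ such that, for all $\mathbf x$,

$$\frac{\pi(s=1\mid\mathbf x)}{\pi(s=0\mid\mathbf x)}=b_0\prod_{j=1}^M\frac{1+b_j\varepsilon^j\xi}{1+\varepsilon^j\xi}.\tag{13}$$

The right side extends smoothly in $\sqrt\varepsilon$ to $\varepsilon=0$, where it equals $b_0b_1\cdots b_{\iota(\mathbf x)}$. This limiting system has a positive solution with an invertible triangular Jacobian. By the implicit function theorem, Eq. 13 has a solution for all small $\varepsilon$, and this solution has a positive limit as $\varepsilon\to0$.

The conditional weights of $s$ are thus the entries of the row vector $(1,b_0)\Phi_1\cdots\Phi_M$, where $\Phi_j=I+\varepsilon^j\xi\operatorname{diag}(1,b_j)$.

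Choose noise matrices $K_0,\dots,K_{M-1}$ of the form used in Eq. 5, and put $K_M=I$. Choose them successively, each close enough to $I$, so that

$$\mathbf r=(1,b_0)K_0^{-1},\qquad A_j=K_{j-1}K_j^{-1},\qquad B_j=K_{j-1}\operatorname{diag}(1,b_j)K_j^{-1}$$

are strictly positive at $\varepsilon=0$. The $K_j$ do not depend on $\varepsilon$. With $\mathbf w=(1,1)^{\mathsf T}$, consider the weights

$$\mathbf r(s_0)\Big[\prod_{j=1}^M T_j(s_{j-1},s_j)\Big]\mathbf w(s_M),\qquad T_j=A_j+\varepsilon^j\xi B_j.\tag{14}$$

Here $T_j=K_{j-1}\Phi_jK_j^{-1}$. Sum out $s_{M-1},\dots,s_0$ in that order. When $s_j$ is reached, the matrix joining it to $s_M$ is $K_j\Phi_{j+1}\cdots\Phi_M$. The diagonal matrices are factors in $s_M$ and $\mathbf x$ alone. So $s_j$ lies only in $K_j$ and $T_j$, or in $K_0$ and $\mathbf r$ when $j=0$, and its removal is elementary.

At the end, $s_M$ has the conditional distribution of $s$. Reversing these moves turns $s$ into the chain in Eq. 14.

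### Shortening the chain

We prove the following by induction on $M$. Suppose that $\mathbf r,\mathbf w,A_j,B_j$ in Eq. 14 have strictly positive limits as $\varepsilon\to0$, and that the limits of the $A_j$ are invertible. Then for all small $\varepsilon$, and any rank-one $\xi$, the chain can be removed in $O(M^2)$ elementary moves.

For $M=1$, remove $s_0$ and then $s_1$. For $M\ge2$, put $\zeta=\varepsilon\xi$ and remove $s_0$. This leaves the row vector $\boldsymbol\alpha+\zeta\boldsymbol\beta$ on $s_1$, where $\boldsymbol\alpha=\mathbf rA_1$ and $\boldsymbol\beta=\mathbf rB_1$. For any positive column vector $\mathbf a$,

$$\boldsymbol\alpha+\zeta\boldsymbol\beta=\boldsymbol\beta(H_1+\zeta I),\qquad H_1=\frac{\mathbf a\boldsymbol\alpha}{\boldsymbol\beta\mathbf a}.$$

We pass $H_1+\zeta I$ along the chain by refactorizing matrix polynomials, an operation used in a different setting by Moser and Veselov (1991). For $j=2,\dots,M$, with $\lambda=\varepsilon^{j-1}$, we require

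$$(H_{j-1}+\zeta I)(A_j+\lambda\zeta B_j)=(A'_j+\lambda\zeta B_j)(H_j+\zeta I).\tag{15}$$

As an identity in $\zeta$, this is equivalent to

$$A'_j=A_j+\lambda(H_{j-1}B_j-B_jH_j),\qquad A'_jH_j=H_{j-1}A_j.\tag{16}$$

Substitute the first equation into the second. At $\lambda=0$ the solution is $H_j=A_j^{-1}H_{j-1}A_j$, and the derivative with respect to $H_j$ is multiplication by the invertible matrix $A_j$. So there is a smooth solution near the limiting values.

We now choose $\mathbf a$ so that all the $H_j$ are positive and $\mathbf w$ is an eigenvector of $H_M$. Let bars denote limits as $\varepsilon\to0$. Fix a vector $\mathbf d$ that is not parallel to $\bar{\mathbf w}$, and take

$$\mathbf a=\bar A_2\cdots\bar A_M(\bar{\mathbf w}+\theta\mathbf d),\qquad|\theta|\le\theta_0.$$

Then

$$\bar H_j=\frac{\bar A_{j+1}\cdots\bar A_M(\bar{\mathbf w}+\theta\mathbf d)\;\bar{\boldsymbol\alpha}\bar A_2\cdots\bar A_j}{\bar{\boldsymbol\beta}\mathbf a}.\tag{17}$$

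For a small fixed $\theta_0>0$, the vector $\mathbf a$ and all these matrices are strictly positive. The solutions $H_j$ are continuous in $\theta$ and converge to the $\bar H_j$ uniformly on this interval.

By Eq. 17, $\bar H_M\bar{\mathbf w}$ is a positive multiple of $\bar{\mathbf w}+\theta\mathbf d$. So for small $\varepsilon$, the determinant $\det(H_M\mathbf w,\mathbf w)$ has opposite signs at $\theta=\pm\theta_0$. Choose a value of $\theta$ at which it vanishes. Then $H_M\mathbf w=\mu\mathbf w$ exactly, with $\mu>0$. The $H_j$ are bounded, so Eq. 16 gives $A'_j\to\bar A_j$, whichever such $\theta$ is chosen.

Write $T'_j=A'_j+\varepsilon^{j-1}\zeta B_j$. For $j=1,\dots,M$ in turn, remove $s_j$ and add it back with $H_j+\zeta I$ transferred from the factor on its left to the factor on its right. At an interior position the change is

$$\big[T'_j(H_j+\zeta I)\big],\ \big[T_{j+1}\big]\quad\longrightarrow\quad\big[T'_j\big],\ \big[(H_j+\zeta I)T_{j+1}\big].$$

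At the two ends, $\boldsymbol\beta$ takes the place of $T'_1$ and $\mathbf w$ takes the place of $T_{M+1}$.

The matrix product is unchanged, so the two sets of weights agree after $s_j$ is summed out. Each bracket has strictly positive coefficients, and the two degrees sum to at most three. So both moves are elementary. Eq. 15 then rewrites the right bracket in the form needed at the next position.

After the last step, the right-hand vector is $(H_M+\zeta I)\mathbf w=(\mu+\zeta)\mathbf w$. The scalar depends only on $\mathbf x$ and cancels in the normalization. What remains is a chain of the form in Eq. 14, with $M-1$ matrices, left vector $\boldsymbol\beta$, and $\zeta$ in place of $\xi$. It satisfies the induction hypothesis, and reaching it took $O(M)$ moves.

Only finitely many conditions are placed on $\varepsilon$, so one sufficiently small positive value satisfies them all. Since $M<2^{17}$, the numbers of moves, extra variables and extra factors, and the arities of those factors, are bounded by absolute constants. This proves Lemma 2. ∎
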